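\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ochi}{\overline{\chi}}

\begin{document}
\title{Doubly Saturated Ramsey Graphs: From Linear Order to the Erd\H{o}s Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Linear Order to the Erd\H{o}s Bound}
\institute{}
\maketitle

\begin{abstract}
A graph is doubly saturated $R(s,t)$-good if it has no clique of size $s$ and no independent set of size $t$, but changing any one adjacency creates one. We prove that there are constants $C,\delta>0$ such that, for all large $s$, doubly saturated $R(s,s)$-good graphs exist on every number of vertices from $Cs$ to $\delta s2^{s/2}$. The lower end is optimal up to a constant factor, which answers a question of Przybocki, Mackey, Heule, and Subercaseaux. The upper end is within a constant factor of the best known lower bound on the Ramsey number $R(s,s)$. We also show that every graph is an induced subgraph of a doubly saturated graph, and that there are $2^{(1-o(1))\binom n2}$ doubly saturated $R(s,s)$-good graphs on $n$ vertices when $n/s\to\infty$ and $\log n=o(s)$.
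\end{abstract}

\section{Introduction}

In 1947, Erd\H{o}s showed that a graph can have $\Omega(s2^{s/2})$ vertices without containing a clique or an independent set of size $s$~\cite{erdos47}. Only the constant factor in this bound has since been improved~\cite{spencer}. His graphs are obtained by tossing a coin for each pair of vertices, so no individual pair is chosen with any care. In this paper, we show that the same order of magnitude is reached by graphs in which every single pair matters.

\subsection{Problem and results}

A graph with no clique of size $s$ and no independent set of size $t$ is called \emph{$R(s,t)$-good}. Such a graph is \emph{doubly saturated} if it is neither complete nor empty, and it stops being $R(s,t)$-good whenever one edge is added or removed. Thus, if we move between $R(s,t)$-good graphs by changing one pair at a time, the doubly saturated graphs are the isolated points. Answering a question of Albertson and Berman, Grinstead and Roberts~\cite{gr} found three examples besides $C_5$.

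Przybocki, Mackey, Heule, and Subercaseaux~\cite{pmhs} constructed the first infinite family, with $s=4$. They conjectured that doubly saturated graphs exist for all $3\le s\le t$ apart from $(s,t)=(3,4)$ and $(3,6)$. They singled out the case $s=t$, which they verified for $s\le20$ using Paley graphs. Writing $\DS(s,t)$ for the least order of a doubly saturated $R(s,t)$-good graph, they also proved that
\begin{equation}\label{eq:lower}
 \DS(s,t)\ge 2s+2t-7,
\end{equation}
and asked whether $\DS(s,s)$ is bounded by a polynomial in $s$.

Our main theorem shows that diagonal doubly saturated graphs exist, up to constant factors at the two ends, at every order that \eqref{eq:lower} permits and at which $R(s,s)$-good graphs are known to exist at all.

\begin{theorem}\label{thm:main}
There are absolute constants $C,\delta>0$ with the following property. Let $t\ge s\ge3$ satisfy $s\ge C\log t$. Then, for every integer $n$ with
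\[
 Ct\le n\le \delta s2^{s/2},
\]
there are at least $2^{\delta n^2}$ non-isomorphic doubly saturated $R(s,t)$-good graphs on $n$ vertices.
\end{theorem}

We may take $C$ large enough that this range of $n$ is never empty. The theorem therefore proves the diagonal case of the conjecture for all large $s$. Together with \eqref{eq:lower}, it gives
\[
 \DS(s,s)=\Theta(s)\qquad\text{as } s\to\infty,
\]
and more generally $\DS(s,t)=\Theta(t)$ for $C\log t\le s\le t$. Our constants are enormous, and the theorem says nothing about small $s$ or about $s<C\log t$.

The examples in~\cite{gr,pmhs} might suggest that double saturation requires a great deal of symmetry. Our next two results show that it does not. First, it excludes no induced subgraph, and imposing it costs little.

\begin{theorem}\label{thm:universal}
For every $\varepsilon>0$, there is a constant $C$ such that the following holds. If $G$ is an $R(k,k)$-good graph on $n$ vertices and $s\ge(2+\varepsilon)k+C$, then $G$ is an induced subgraph of a doubly saturated $R(s,s)$-good graph on at most $4n+Cs$ vertices.
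\end{theorem}

Second, over a wide range of orders, doubly saturated graphs are as numerous as all graphs on a logarithmic scale.

\begin{theorem}\label{thm:count}
For every $\varepsilon>0$, there is a constant $C$ such that, whenever $s\ge3$ and $Cs\le n\le2^{s/C}$, there are at least $2^{(1-\varepsilon)\binom n2}$ non-isomorphic doubly saturated $R(s,s)$-good graphs on $n$ vertices.
\end{theorem}

In particular, the space of $R(s,s)$-good graphs on $n$ vertices has $2^{(1-o(1))\binom n2}$ connected components when $n/s\to\infty$ and $\log n=o(s)$.

\subsection{Our method}

Every pair of vertices must lie in a large set that is one change away from being a forbidden clique or independent set. We assemble these sets from two pieces. The first has bounded size and contains the pair. The second comes from a gadget that we call a \emph{checker}. A checker has only $O(t)$ vertices, but it has exponentially many maximum cliques or independent sets, and these can serve exponentially many pairs. There are two difficulties.
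\begin{itemize}
\item \textbf{The checkers create new pairs}, which need checkers of their own. We show that $M$ checkers create only $O(\log M)$ new tasks, so a bounded number of checkers can look after one another. The result is a general completion theorem, stated in Section~\ref{sec:tests} and proved in Section~\ref{sec:completion}.
\item \textbf{The bounded pieces require local dependencies} between adjacencies, and dependencies tend to create large cliques. In Section~\ref{sec:erdos}, we find dependencies that cost only a constant factor in Erd\H{o}s's bound.
\end{itemize}
Theorems~\ref{thm:universal} and~\ref{thm:count} are deduced from the completion theorem in Section~\ref{sec:other}. No computer search is involved.

\subsection{Related work}

\paragraph{Saturation.} One-sided clique saturation goes back to Erd\H{o}s, Hajnal, and Moon~\cite{ehm}, and \eqref{eq:lower} rests on a theorem of Hajnal~\cite{hajnal}. The closest results to ours are the circulant $R(4,t)$-good graphs on $6t-11$ vertices from~\cite{pmhs} and the circulant $R(3,t)$-good graphs on $5t-10$ vertices, for odd $t\ge17$. The latter were proposed in~\cite{pmhs} and proved to be doubly saturated by Saigal and Parthasarathy~\cite{sp}. In both families, $s$ is fixed and the order is linear in $t$.

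\paragraph{Techniques.} Representing a choice by a clique is standard in reductions to the independent set problem~\cite{karp}. Our random addresses are a variant of perfect hashing~\cite{fk}, and we arrange the checkers along the seven-vertex tournament familiar from Sch\"utte's problem~\cite{erdos63}. Section~\ref{sec:other} uses the classical four-copy construction of self-complementary graphs (see~\cite{ceh}) and the idea behind Berger's error-detecting codes~\cite{berger}.

\subsection{Preliminaries}

Logarithms are to base $2$. We identify a graph with the \emph{coloring} of its vertex pairs in which edges are red and non-edges are blue. The color other than $\chi$ is denoted $\ochi$, and we put $k_{\mathrm{red}}=s$ and $k_{\mathrm{blue}}=t$. A \emph{$\chi$-clique} is a set all of whose pairs have color $\chi$. A \emph{$\chi$-witness} for a pair $e$ is a set in which $e$ is the only pair of color $\ochi$. For $s,t\ge3$, a coloring with at least two vertices is doubly saturated $R(s,t)$-good exactly when, for both colors $\chi$, there is no $\chi$-clique of size $k_\chi$ and every pair of color $\ochi$ has a $\chi$-witness of size $k_\chi$.

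We use four standard facts.
\begin{itemize}
\item An $R(k,k)$-good graph has fewer than $4^{k-1}$ vertices~\cite{es}.
\item For every $j\ge1$, some coloring on $j$ vertices has no monochromatic clique larger than $2\log j+1$~\cite{erdos47}. We call it an \emph{Erd\H{o}s coloring}.
\item If $p$ is prime and $S,S'\subseteq\Z_p$ are nonempty, then $|S'-S|\ge\min(p,|S|+|S'|-1)$ (Cauchy--Davenport).
\item A binomial random variable with mean $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).
\end{itemize}

\section{A local encoding of double saturation}\label{sec:tests}

We begin by describing the tasks that a checker can perform.

\begin{definition}
A \emph{test} in a coloring consists of a color $\chi$, an \emph{order} $h\ge2$, and a graph $J$. The vertices of $J$, called \emph{items}, are pairwise disjoint nonempty sets of at most $h$ vertices of the coloring. The test has one of two \emph{kinds}: in the \emph{complete} kind, every component of $J$ is a complete graph, and in the \emph{bipartite} kind, every component is a complete bipartite graph or a single item.

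A set is \emph{accepted} if it is contained in one item or in the union of two adjacent items. We require that no accepted set be a $\chi$-clique of size $h$. The test \emph{certifies} a pair if that pair has an accepted $\chi$-witness of size $h$.
\end{definition}

We write $\langle\mathcal A\rangle$ for the complete graph on a family $\mathcal A$ of items, and $\langle\mathcal A,\mathcal B\rangle$ for the complete bipartite graph with sides $\mathcal A$ and $\mathcal B$. The family of singletons of a set $Y$ is denoted $Y^{(1)}$. For example, if $Y$ and $Y'$ are disjoint and all pairs between them are red, then $\langle Y^{(1)},Y'^{(1)}\rangle$ is a blue test of order $2$ certifying all those pairs.

\begin{definition}
A coloring is \emph{$b$-certified} if there are at most $b$ tests, each of order at most $b$, that together certify every pair. It is \emph{$(L,k)$-thin} if, for both colors $\chi$ and every $x\ge1$, it has fewer than $L^{x(k-x)}$ $\chi$-cliques of size $x$.
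\end{definition}

Note that an $(L,k)$-thin coloring has fewer than $L^{k}$ vertices and no monochromatic clique of size $k$. It is also $(L,k')$-thin for every $k'\ge k$. We can now state the completion theorem.

\begin{theorem}\label{thm:completion}
For all integers $b,L\ge2$, there is an integer $C$ with the following property. Let $t\ge s\ge3$ satisfy $s\ge C\log t$. Then there is an integer $T\le Ct$, depending only on $b,L,s,t$, such that every $b$-certified, $(L,s-C)$-thin coloring $X$ is induced in a doubly saturated $R(s,t)$-good coloring on exactly $|X|+T$ vertices.
\end{theorem}

Two observations will help us apply it.

\begin{lemma}\label{lem:basic}
Let $b,L\ge2$ and $k,\omega,y\ge1$ be integers.
\begin{enumerate}
\item[(a)] A coloring with at most $L^y$ vertices and no monochromatic clique larger than $\omega$ is $(L,\omega+y+1)$-thin.
\item[(b)] If $X$ is $b$-certified and $(L,k)$-thin, then adding a vertex joined to all of $X$ in red gives a $(b+1)$-certified, $(L,k+2)$-thin coloring.
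\end{enumerate}
\end{lemma}
\begin{proof}
For (a), if $x\le\omega$, then the number of $x$-sets is at most $L^{xy}<L^{x(\omega+y+1-x)}$. For (b), one blue test of order $2$ certifies the new pairs. There is no monochromatic clique of size $x>k$. For $1\le x\le k$, the number of $\chi$-cliques of size $x$ is less than $L^{x(k-x)}+L^{(x-1)(k+1-x)}\le L^{x(k+2-x)}$. \qed
\end{proof}

\section{Completing a coloring to a doubly saturated one}\label{sec:completion}

In this section, we prove Theorem~\ref{thm:completion}. Fix an integer
\begin{equation}\label{eq:r}
 r\ge\max\bigl\{3(4L^3)^{100},\,(2L^6)^b\bigr\},
\end{equation}
and let $H=\max(b,r^2+1)$. An integer $M$, depending only on $b$ and $r$, will be chosen in Section~\ref{sec:assign}. The constant $C$ is chosen last and is sufficiently large in terms of all of these.

\subsection{The construction}

Each kind of test has a \emph{digit graph} $D$. It consists of $r$ disjoint copies of $K_{2r}$ for the complete kind, and of $r$ disjoint copies of $K_{r,r}$ for the bipartite kind. In both cases, $D$ has $2r^2$ vertices, at most $2r^3$ edges, and minimum degree at least $3$. Moreover, every edge of $D$ lies in a perfect matching.

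\paragraph{Checkers.} A \emph{$\chi$-checker} of order $h$ and of a given kind has $\lfloor(k_\chi-h)/2\rfloor$ \emph{cells}, numbered consecutively. Every cell has two \emph{rows}, except that the first cell has a third row if $k_\chi-h$ is odd. Thus, there are $k_\chi-h$ rows in total. The vertices are the tuples $(c,i,f,\lambda)$, where $c$ is a cell, $i$ is a row of $c$, $f\in E(D)$, and $\lambda\in\{0,1\}$. We call $(i,f)$ the \emph{position} and $\lambda$ the \emph{layer} of the vertex. We color the pairs as follows.
\begin{itemize}
\item A pair within one layer has color $\ochi$ if and only if its vertices lie in the same row of the same cell.
\item A pair across the layers has color $\chi$ if and only if its vertices lie in the same cell and have different positions.
\end{itemize}
Consequently, a $\chi$-clique in a $\chi$-checker has at most one vertex in each row of each layer, and hence at most $6$ in each cell. If it meets both layers, then it lies in a single cell. A $\ochi$-clique in a $\chi$-checker has at most $4r^3$ vertices.

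\paragraph{Groups.} A \emph{$\chi$-group} consists of $M$ $\chi$-checkers for each kind and each order $h\in\{2,\dots,H\}$. Pairs between different checkers of the group have color $\ochi$. We add to $X$ fourteen groups $\Gamma_{a,\chi}$, one of each color $\chi$ for each $a\in\Z_7$. The number $T$ of added vertices depends only on $b,L,s,t$, and $T\le112HMr^3t$. Since $s\ge C\log t$, we may assume that $s$ exceeds any prescribed constant multiple of $\log T$. We also record that
\begin{equation}\label{eq:C1}
 \text{a $\chi$-clique has at most $C_1:=56HMr^3$ vertices in the $\ochi$-groups.}
\end{equation}

We call $X$ and the fourteen groups the \emph{parts}. We say that $\Gamma_{a,\chi}$ \emph{controls} $\Gamma_{a',\chi'}$ if $a'-a\in\{1,2,4\}$. In addition, $\Gamma_{a,\mathrm{red}}$ controls $\Gamma_{a,\mathrm{blue}}$, and every group controls $X$. Of any two distinct parts, exactly one controls the other. Every residue modulo $7$ is a difference of two elements of $\{1,2,4\}$. Therefore, for each color $\chi$, any two parts, distinct or not, are controlled by a common $\chi$-group. A checker \emph{controls} the vertices of the parts that its group controls.

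\paragraph{Digits.} It remains to color the pairs between different parts. Let $P$ be a $\chi$-checker and let $v$ be a vertex that it controls. For each cell $c$ of $P$, we will choose a \emph{digit} $d_c(v)\in V(D)$, and we declare that
\begin{equation}\label{eq:digit}
 \{v,(c,i,f,\lambda)\}\text{ has color }\chi\quad\Longleftrightarrow\quad d_c(v)\in f.
\end{equation}

\subsection{Certifying the new pairs}\label{sec:assign}

The following lemma is what allows the checkers to look after one another.

\begin{lemma}\label{lem:tests}
There is a list of $O_{b,r}(1+\log M)$ tests of order at most $H$, chosen independently of the digits, that are valid and certify every pair for every choice of digits. The items of each test lie in at most two parts. Each item either lies in one cell, or lies in $X$ and has at most $b$ vertices.
\end{lemma}
\begin{proof}
Pairs inside $X$ are certified by the given tests. For the other pairs, it suffices by symmetry to consider a blue group $\Gamma$, the pairs inside it, and the pairs between $\Gamma$ and a part that it controls.

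In Parts 1--3, we describe the graph $J$ within one checker. The test is the disjoint union of these graphs over all checkers of $\Gamma$ that have the same kind as this one. We write vertices as $(c,p,\lambda)$, where $p$ is the position. A family $\{A_c\}$ ranges over all cells $c$ having the rows that $A_c$ uses.

\textbf{Part 1: Pairs within a cell.} Fix the positions and layers of the two vertices, and make the corresponding pair in each cell an isolated item. These pairs all have the same color. This gives a test of order $2$ and of the opposite color that certifies them.

\textbf{Part 2: Different cells, same layer.} Consider the blue pairs between $(c,p,\lambda)$ and $(c',q,\lambda)$, where $c\ne c'$. If $p=q$, they are certified by the red test of order $2$ on the complete graph of the singletons $\{(c,p,\lambda)\}$. If $p\ne q$, put
\[
 A_c=\{(c,p,0),(c,p,1)\},\qquad B_c=\{(c,q,\lambda)\}.
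\]
For $c\ne c'$, the triple $A_c\cup B_{c'}$ is a red witness for the pair in question. The triple $A_c\cup B_c$ contains the blue pair $\{(c,p,1-\lambda),(c,q,\lambda)\}$. So $\langle\{A_c\},\{B_c\}\rangle$ is a red test of order $3$ that certifies these pairs.

\textbf{Part 3: Different cells, different layers.} Consider the red pairs between $(c,p,\lambda)$ and $(c',q,1-\lambda)$, where $c<c'$. Choose a position $p'\notin\{p,q\}$ with the same row index as $q$. The cell $c$ has this row, because $c<c'$. Put
\[
 A_c=\{(c,p,\lambda),(c,p',1-\lambda)\},\qquad B_c=\{(c,q,1-\lambda)\}.
\]
For $c\ne c'$, the triple $A_c\cup B_{c'}$ is a blue witness for the pair in question. The triple $A_c\cup B_c$ contains the red pair $\{(c,p',1-\lambda),(c,q,1-\lambda)\}$. So $\langle\{A_c\},\{B_c\}\rangle$ is a blue test of order $3$ that certifies these pairs.

\textbf{Part 4: Different checkers of $\Gamma$.} All such pairs are red. Number the checkers in binary with $\lceil\log(2HM)\rceil$ bits. For each bit, let $Y_0$ and $Y_1$ be the unions of the checkers in which it is $0$ and $1$, respectively. The blue tests $\langle Y_0^{(1)},Y_1^{(1)}\rangle$ of order $2$ certify all these pairs.

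\textbf{Part 5: Pairs between $\Gamma$ and a controlled part $Y$.} Let $u=(c,i,f,\lambda)$ be a vertex of $\Gamma$, and let $v\in Y$. Here we use tests $\langle\{A_{c'}\},Y^{(1)}\rangle$, where $c'$ ranges over the cells of all checkers of $\Gamma$ that have the same kind as the checker of $u$.

Suppose that $uv$ is red, so that $d_c(v)\notin f$. Choose an edge $f'$ of $D$ that contains $d_c(v)$ and is disjoint from $f$, and choose $i'\in\{1,2\}\setminus\{i\}$. Put
\[
 A_{c'}=\{(c',i,f,\lambda),(c',i',f',\lambda)\}.
\]
No digit lies in both $f$ and $f'$, so by \eqref{eq:digit} we obtain a blue test of order $3$. The set $A_c\cup\{v\}$ is a blue witness for $uv$.

Suppose instead that $uv$ is blue, so that $d_c(v)\in f$. Fix a perfect matching $\mu_f$ of $D$ containing $f$, and put
\[
 A_{c'}=\{(c',i,f',\lambda)\mid f'\in\mu_f\}.
\]
This is a red clique of size $r^2$, and every vertex of $Y$ has exactly one blue neighbor in it. We obtain a red test of order $r^2+1$ that certifies $uv$.

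Outside Part 4, each new test is determined by the parts involved, a kind, and a bounded list of positions and layers. The number of these tests is therefore bounded in terms of $r$ alone. \qed
\end{proof}

We replace each test on this list by three tests. For $j\in\{0,1,2\}$, the $j$th is obtained by deleting all items that lie in a cell whose number is congruent to $j$ modulo $3$. An accepted set meets at most two cells, so every pair is still certified.

Now choose $M$ to be at least the number of resulting tests; this is possible because that number is $O_{b,r}(1+\log M)$. Assign each test to its own checker of the same color, order, and kind, in a group that controls the parts containing its items. The remaining checkers receive a test with no items. Finally, extend the test of each checker $P$ by making every controlled vertex that is not yet in an item an isolated singleton item. This preserves validity, since $h\ge2$. The items of $P$ now partition the vertices that $P$ controls. Furthermore, because of the deletions:
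\begin{quote}
$(*)$ If $P$ controls the vertices of a checker $P'$, then at least $s/10$ cells of $P'$ consist entirely of isolated singleton items of $P$.
\end{quote}

\subsection{Choosing the digits}

We choose the digits independently for each checker $P$ and each cell $c$ of $P$. First, each component of the test graph $J$ of $P$ independently picks a uniformly random component of $D$. In the bipartite kind, we match up their sides in a fixed way, counting an isolated item as the first side. Next, each item independently picks a uniformly random vertex of its component of $D$, or of its side of that component in the bipartite kind. This vertex is the digit $d_c(v)$ of every vertex $v$ of the item.

A set $U$ of controlled vertices \emph{fits} the cell $c$ if some edge of $D$ contains $d_c(v)$ for all $v\in U$. The distribution has the following properties.
\begin{enumerate}
\item[(D1)] Every accepted set fits every cell.
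\item[(D2)] The digits of $j$ distinct items all lie in a given edge of $D$ with probability at most $r^{-j}$. Isolated items have independent digits, each lying in a given edge with probability exactly $r^{-2}$.
\item[(D3)] A nonempty set that is not accepted has a subset of size at most $3$ that is not accepted. Such a subset fits a given cell with probability at most $3/r$.
\end{enumerate}
Indeed, (D1) is immediate, and the first claim in (D2) holds even after conditioning on the choice of components. For (D3), the set meets either three distinct items or two non-adjacent items. Three items fit only if two of them have equal digits. Two non-adjacent items fit only if they pick the same component of $D$ (when they lie in different components of $J$) or the same digit (when they lie on the same side of one component). Each such coincidence has probability at most $1/r$.

Let $w=\lceil3\log T\rceil$.

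\begin{lemma}\label{lem:random}
With positive probability, the following hold for both colors $\chi$.
\begin{enumerate}
\item[(A)] For every $\chi$-checker, each nonempty set of controlled vertices that fits at least $k_\chi/100$ cells is accepted.
\item[(B)] No $\chi$-checker has $w$ vertices in distinct cells that are all joined in color $\chi$ to the same $w$ controlled vertices, where the latter lie outside $X$ and in distinct items of the checker.
\item[(C)] If a vertex $y$ lies in a group that controls the vertices of a checker $P$, then more than $C_1+42w$ cells of $P$ are joined to $y$ entirely in color $\chi$.
\item[(D)] No $\chi$-clique of size $k_\chi$ has at least $k_\chi/3$ vertices in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We bound the four failure probabilities. Each bound is less than $1/4$ when $C$ is large.

\textbf{(A).} There are at most $T$ checkers and at most $|X|+T\le2L^s$ vertices. By (D3) and \eqref{eq:r}, the failure probability is at most
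\[
 T(2L^s)^3\max_\chi\bigl(2(3/r)^{1/100}\bigr)^{k_\chi}\le 8TL^{3s}(2L^3)^{-s}=8T2^{-s}.
\]

\textbf{(B).} By (D2) and independence between cells, the failure probability is at most $T^{2w}r^{-w^2}\le T^{-w}$.

\textbf{(C).} A cell has at most $12r^3$ vertices. By $(*)$ and (D2), at least $s/10$ cells of $P$ are each joined to $y$ entirely in color $\chi$ with probability at least $\gamma:=r^{-24r^3}$, independently of one another. Since $\gamma s/20>C_1+42w$, Chernoff's bound shows that the failure probability is at most $2T^2e^{-\gamma s/80}$.

\textbf{(D).} Consider $\chi$-cliques of size $k_\chi$ with exactly $x\ge k_\chi/3$ vertices in $X$, and put $j=k_\chi-C-x$. By thinness, $X$ has fewer than $L^{xj}$ $\chi$-cliques of size $x$, so we may assume that $j\ge1$. By \eqref{eq:C1}, and since $C\ge C_1$, such a clique has at least $j$ vertices in the $\chi$-groups. Among them are $q=\lceil j/6\rceil$ vertices in distinct cells. Its $x$ vertices in $X$ meet at least $x/b$ items of each checker. By (D2) and \eqref{eq:r}, the probability that such a clique exists is at most
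\[
 L^{xj}\,T^q\,r^{-qx/b}\le\bigl(TL^{6x}r^{-x/b}\bigr)^q\le(T2^{-x})^q\le T2^{-s/3}.
\]
Summing over $x$ and $\chi$ gives at most $2tT2^{-s/3}$. \qed
\end{proof}

\subsection{Verifying double saturation}

\begin{proof}[of Theorem~\ref{thm:completion}]
Fix digits satisfying Lemma~\ref{lem:random}.

\textbf{Part 1: Every pair has a witness.} Let $e$ be a pair of color $\ochi$. It is certified by the test of some $\chi$-checker $P$, of order $h$ say. Let $W$ be an accepted $\chi$-witness for $e$ of size $h$. By (D1), for each cell $c$ of $P$, some edge $f_c$ of $D$ contains the digits of all vertices of $W$. The vertices $(c,i,f_c,0)$, one from each row, form a $\chi$-clique of size $k_\chi-h$. By \eqref{eq:digit}, this clique is joined to $W$ entirely in color $\chi$. Its union with $W$ is a $\chi$-witness for $e$ of size $k_\chi$.

\textbf{Part 2: There is no forbidden clique.} Assume that $K$ is a $\chi$-clique of size $k=k_\chi$. By (D) and \eqref{eq:C1}, at least $k/2$ of its vertices lie in the $\chi$-groups. Hence, some $\chi$-group $\Gamma$ contains at least $k/14$ of them. These all lie in one checker $P$, of order $h$ say. Since $k/14>6$, they lie in one layer. Thus, $K$ has at most one vertex in each row of $P$, and it meets at least $k/42$ cells of $P$.

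Write $K\setminus P=K_1\cup K_2$, where $K_1$ lies in the parts controlled by $\Gamma$ and $K_2$ lies in the groups that control $\Gamma$. The set $K_1$ fits every cell of $P$ that $K$ meets. By (A), it is empty or accepted, so $|K_1|\le h-1$. If $K_2$ is empty, then $|K|\le(k-h)+(h-1)<k$, a contradiction.

Suppose then that $y\in K_2$. Let $P'$ be a $\chi$-checker in a group that controls $\Gamma$. The set $K\cap P$ meets at least $k/(14H)\ge w$ items of $P'$. By (B), $K$ meets fewer than $w$ cells of $P'$, so $|K\cap P'|<6w$. As $K$ meets at most one checker in each of the seven $\chi$-groups, \eqref{eq:C1} gives $|K_2|\le C_1+42w$. Now apply (C) to $y$ and the color $\ochi$. It shows that $K$ misses more than $|K_2|$ cells of $P$, and hence more than $|K_2|$ rows. Therefore,
\[
 |K|<(k-h-|K_2|)+(h-1)+|K_2|<k,
\]
again a contradiction. \qed
\end{proof}

\section{Doubly saturated graphs up to the Erd\H{o}s bound}\label{sec:erdos}

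To prove Theorem~\ref{thm:main}, we need certified colorings that are essentially as good at avoiding cliques as uniformly random ones.

\begin{lemma}\label{lem:core}
There are a prime $p$ and a constant $\delta_0>0$ such that the following holds for all sufficiently large $k$. If $\ell\ge1$ and $p\ell\le\delta_0k2^{k/2}$, then at least $2^{\binom\ell2-1}$ colorings on the vertex set $[\ell]\times\Z_p$ are both $3p^3$-certified and $(4,k)$-thin.
\end{lemma}
\begin{proof}
Identify the two colors with $\pm1$, and call the sets $\{u\}\times\Z_p$ \emph{fibers}. We color every fiber according to the same coloring $F$ of the pairs of $\Z_p$. Given a function $\sigma\colon\Z_p\to\{\pm1\}$ and functions $\tau_{uv}\colon\Z_p\to\{\pm1\}$ for $u<v$, we give the pair $\{(u,a),(v,a')\}$ the color
\[
 \sigma(a)\,\tau_{uv}(a'-a).
\]
Call $\tau\colon\Z_p\to\{\pm1\}$ \emph{suitable} for $(\sigma,F)$ if the following holds for all $a,a'\in\Z_p$. With $z=a'-a$ and $\chi=-\sigma(a)\tau(z)$, there is some $d\notin\{0,z,-z\}$ such that
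\begin{enumerate}
\item[(i)] $\sigma(a+d)=-\sigma(a)$ and $\sigma(a'+d)=-\sigma(a')$;
\item[(ii)] $F(a,a+d)=F(a',a'+d)=\chi$, and $F(a+d,a'+d)=-\chi$ if $z\ne0$;
\item[(iii)] $\tau(z+d)=\chi\sigma(a)$ and $\tau(z-d)=-\chi\sigma(a)$.
\end{enumerate}

\textbf{Part 1: Most functions are suitable.} Let $p$ be an odd prime, and choose $\sigma$, $F$, and $\tau$ uniformly at random. Fix $a,a'$, and condition on $\sigma(a)$, $\sigma(a')$, and $\tau(z)$. For each $d\notin\{0,z,-z\}$, conditions (i)--(iii) consistently prescribe the values of at most seven of the remaining independent signs. The signs involved for $d$ are disjoint from those for $d'\ne d$, unless $d'\in\{-d,d+z,d-z\}$. So there are at least $(p-3)/4$ independent trials, each succeeding with probability at least $2^{-7}$. Hence, $\tau$ is unsuitable with probability at most $p^2(1-2^{-7})^{(p-3)/4}$.

Fix $p$ so large that this is at most $1/8$. Then fix $(\sigma,F)$ for which at least $7/8$ of all functions $\tau$ are suitable. The set $\mathcal E$ of functions $\tau$ such that both $\tau$ and $-\tau$ are suitable has size at least $\frac34 2^p$. By (i), $\sigma$ is not constant. From now on, we choose each $\tau_{uv}$ independently and uniformly from $\mathcal E$.

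\textbf{Part 2: Every resulting coloring is certified.} At most $p^2$ tests of order $2$, with isolated items, certify the pairs within fibers. Next, for each $(a,a',d,\chi)$ with $d\notin\{0,z,-z\}$ that satisfies (i) and (ii), put
\[
 A_u=\{(u,a),(u,a+d)\},\qquad B_u=\{(u,a'),(u,a'+d)\}.
\]
We take the test of color $\chi$ and order $4$ on $\langle\{A_u\}\rangle$ if $z=0$, and on $\langle\{A_u\},\{B_u\}\rangle$ if $z\ne0$. In the second case, the items are disjoint because $d\ne\pm z$.

To see that this is a test, first let $u\ne v$. By (i), the pairs $\{(u,a),(v,a')\}$ and $\{(u,a+d),(v,a'+d)\}$ have opposite colors, whichever of $u$ and $v$ is smaller. So $A_u\cup B_v$ is not a $\chi$-clique. If $z\ne0$, then $A_u\cup B_u$ is not a $\chi$-clique either, by (ii).

Now take any pair $\{(u,a),(v,a')\}$ with $u<v$, and let $\chi$ and $d$ be given by the suitability of $\tau_{uv}$. The pair has color $-\chi$, and by (i)--(iii), the other five pairs in $A_u\cup B_v$ have color $\chi$. So the pair is certified. In total, we have used at most $p^2+2p^3\le3p^3$ tests.

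\textbf{Part 3: A bound for two fibers.} Let $S,S'\subseteq\Z_p$ be nonempty, let $y=|S|+|S'|$, and let $u<v$. We claim that
\begin{equation}\label{eq:rect}
 \Pr\bigl[\text{all pairs between $\{u\}\times S$ and $\{v\}\times S'$ have color }\chi\bigr]\le2^{-y/2}.
\end{equation}
If $y=2$, then the probability is exactly $1/2$, because $\mathcal E=-\mathcal E$. If $y=2p$, then it is $0$, because $\sigma$ is not constant. Otherwise, the event is either impossible or prescribes $\tau_{uv}$ on $S'-S$. By Cauchy--Davenport, $|S'-S|\ge\min(p,y-1)\ge(y+1)/2$. The probability is then at most $\frac43 2^{-(y+1)/2}<2^{-y/2}$.

\textbf{Part 4: Most resulting colorings are thin.} Put $\delta_0=2^{-3p/2}/12$, and let $Z_x$ be the number of $\chi$-cliques of size $x$. If $x\le k/2$, then $Z_x\le(p\ell)^x<2^{kx}\le4^{x(k-x)}$.

Let $k/2<x\le k$, and consider the $x$-sets that meet exactly $m$ fibers, so that $x/p\le m\le x$. Multiplying \eqref{eq:rect} over all pairs of these fibers shows that such a set is a $\chi$-clique with probability at most $2^{-(m-1)x/2}$. Since $\ell/m\le p\ell/x\le2\delta_02^{k/2}$, the number of such sets is at most
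\[
 \binom\ell m2^{pm}\le\bigl(6\delta_02^p2^{k/2}\bigr)^m.
\]
Using $x\le pm$ and $m\le x$, we find that their contribution to $\mathbb E Z_x$ is at most
\[
 (6\delta_02^p)^m\,2^{m(k-x)/2}\,2^{x/2}\le(6\delta_02^{3p/2})^m\,2^{x(k-x)/2}=2^{-m}\,2^{x(k-x)/2}.
\]
We sum over $m\ge k/(2p)$ and apply Markov's inequality to obtain
\[
 \Pr\bigl[Z_x\ge4^{x(k-x)}\bigr]\le2^{1-k/(2p)}.
\]
For large $k$, with probability at least $1/2$, none of these events occurs for any such $x$ or either color. In that case $Z_k=0$, so there are no larger monochromatic cliques, and the coloring is $(4,k)$-thin. Distinct choices of the functions $\tau_{uv}$ give distinct colorings, and $|\mathcal E|\ge2$, which proves the count. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $C_0$ and $T\le C_0t$ be given by Theorem~\ref{thm:completion} for $b=3p^3+p$ and $L=4$. Put $k=s-C_0-2p$. We choose
\[
 \delta\le\min\bigl\{\tfrac12\delta_02^{-(C_0+2p)/2},\ 1/(10p^2)\bigr\},
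\]
and then take $C$ sufficiently large.

Write $n-T=p\ell+j$ with $0\le j<p$. Then $\ell\ge n/(2p)$ and $p\ell\le\delta s2^{s/2}\le\delta_0k2^{k/2}$. Take any coloring from Lemma~\ref{lem:core}, and add $j$ vertices to it using Lemma~\ref{lem:basic}(b). The result is $b$-certified and $(4,s-C_0)$-thin. By Theorem~\ref{thm:completion}, it is induced in a doubly saturated $R(s,t)$-good coloring on exactly $n$ vertices.

Distinct colorings from Lemma~\ref{lem:core} give distinct labeled graphs. The number of isomorphism classes is therefore at least $2^{\binom\ell2-1}/n!\ge2^{\delta n^2}$. \qed
\end{proof}

\section{Further families of doubly saturated graphs}\label{sec:other}

\subsection{Graphs with a prescribed induced subgraph}

Given a coloring $G$ on a set $V$, define a coloring $G^*$ on $V\times\Z_4$ as follows. The copy $V\times\{i\}$ is colored as $G$ if $i$ is even, and with the colors of $G$ exchanged if $i$ is odd. All pairs between copies $i$ and $j$ are red if $\{i,j\}$ is $\{0,1\}$, $\{0,2\}$, or $\{2,3\}$, and blue otherwise. Note that each copy $i$ is joined to copies $i-1$ and $i+1$ in different colors.

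\begin{lemma}\label{lem:four}
The coloring $G^*$ is $10$-certified. If $G$ has no monochromatic clique larger than $\omega$, then $G^*$ has none larger than $2\omega$.
\end{lemma}
\begin{proof}
Both colors form a path on $\Z_4$, so a monochromatic clique meets at most two copies. Six tests of order $2$ certify the pairs between copies.

For $i\in\Z_4$, let $\chi$ be the color between copies $i$ and $i+1$, and consider the items $\{(v,i),(v,i+1)\}$ for $v\in V$. The union of any two of them contains exactly one pair of color $\ochi$. So the complete graph on these items is a test of color $\chi$ and order $4$. It certifies all pairs of color $\ochi$ within copy $i$ or copy $i+1$. These four tests certify all pairs within copies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
Take an integer $L\ge2$ with $L^\varepsilon\ge4$. The coloring $G^*$ has $4n\le4^k\le L^{\lceil\varepsilon k\rceil}$ vertices and no monochromatic clique larger than $2k-2$. By Lemma~\ref{lem:basic}(a), it is $(L,2k-1+\lceil\varepsilon k\rceil)$-thin. Since $2k-1+\lceil\varepsilon k\rceil\le(2+\varepsilon)k$, Theorem~\ref{thm:completion} applies with $b=10$ and $t=s$ once $C$ is large. \qed
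\end{proof}

\subsection{The number of doubly saturated graphs}

To prove Theorem~\ref{thm:count}, we color most pairs arbitrarily. We then add a few vertices that record how many neighbors each vertex has in each of many small cliques.

\begin{proof}[of Theorem~\ref{thm:count}]
Fix integers $Q$ and $a$ that are large in terms of $\varepsilon$, and put $\rho=\lceil\log(a+1)\rceil$. Implied constants below depend only on $\varepsilon$. Let $u\le n$ be a positive multiple of $4a^2$, to be specified at the end.

\textbf{Part 1: The coloring.} Take an Erd\H{o}s coloring on $u/(4a^2)$ vertices. Replace each vertex by an $a\times a$ grid in which pairs in the same row are red and all other pairs are blue. Call the result $G$. Then $G^*$ has $u$ vertices, and it has both a partition into red $a$-cliques and a partition into blue $a$-cliques. We call these cliques \emph{blocks}, and we number the vertices of each block by $[a]$. Let $V$ be the union of disjoint copies $V_1,\dots,V_Q$ of $G^*$. The pairs between different copies are colored \emph{arbitrarily}.

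Next, take an Erd\H{o}s coloring on the set of all $2Qu/a$ blocks. Replace each block $B$ of color $\chi$ by a $\chi$-clique on the vertices $y_{B,j,\beta}$, where $j\in[\rho]$ and $\beta\in\{0,1\}$. Call the result $Y$, and add $Y^*$ to $V$.

If $B\subseteq V_i$ has color $\chi$, we join $(y_{B,j,\beta},0)$ to all of $V_i$ in color $\chi$. We join it to a vertex $v\in V\setminus V_i$ in color $\chi$ exactly when the $j$th binary digit of the number of $\chi$-neighbors of $v$ in $B$ is $\beta$. For every $y\in Y$, we join $(y,2)$ to $V$ in the same colors as $(y,0)$, and we join $(y,1)$ and $(y,3)$ to $V$ in the opposite colors.

The resulting coloring $X$ has $Qu(1+16\rho/a)$ vertices. A monochromatic clique has $O(\log n)$ vertices in each of $V_1,\dots,V_Q,Y^*$. By Lemma~\ref{lem:basic}(a), $X$ is $(2,O(\log n))$-thin.

\textbf{Part 2: The coloring is $O(1)$-certified.} Lemma~\ref{lem:four} handles the pairs inside each $V_i$ and inside $Y^*$. For $i\in\Z_4$, let $\mathcal A_i$ consist of the items $\{(y,i),(y,i+1)\}$, and let $\chi_i$ be their color. Every vertex of $V$ has one neighbor of each color in each such item. So $\langle\mathcal A_i,V^{(1)}\rangle$ is a test of color $\chi_i$ and order $3$, and these four tests certify all pairs between $Y^*$ and $V$.

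Finally, fix $i\in[Q]$, a color $\chi$, and a nonempty set $S\subseteq[a]$. Let $\beta_1,\dots,\beta_\rho$ be the binary digits of $|S|-1$. For each block $B\subseteq V_i$ of color $\chi$, let $A_B$ consist of the vertices of $B$ numbered by $S$, together with the $\rho$ vertices $(y_{B,j,\beta_j},0)$. This is a $\chi$-clique. A vertex of $V\setminus V_i$ that is joined in color $\chi$ to those $\rho$ vertices has exactly $|S|-1$ $\chi$-neighbors in $B$. It therefore cannot be joined to all of $A_B$ in color $\chi$. So $\langle\{A_B\},(V\setminus V_i)^{(1)}\rangle$ is a test of color $\chi$ and order $|S|+\rho+1$.

There are at most $2Q2^a$ of these tests, and they certify the remaining pairs. Indeed, suppose that $x\in V_i$ and $v\in V\setminus V_i$ are joined in color $\ochi$. Let $B$ be the block of color $\chi$ containing $x$, and let $S$ consist of the numbers of $x$ and of the $\chi$-neighbors of $v$ in $B$. Then $A_B\cup\{v\}$ is a $\chi$-witness for $xv$.

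\textbf{Part 3: Counting.} We will add fewer than $4a^2Q(1+16\rho/a)=O(1)$ further vertices using Lemma~\ref{lem:basic}(b). The resulting coloring is then $b$-certified for some $b$ depending only on $\varepsilon$. Let $C_0$ and $T\le C_0s$ be given by Theorem~\ref{thm:completion} for this $b$, with $L=2$ and $t=s$.

Choose $u$ to be the largest multiple of $4a^2$ with $Qu(1+16\rho/a)\le n-T$, and pad $X$ to exactly $n-T$ vertices. Since $\log n\le s/C$, the padded coloring is $(2,s-C_0)$-thin when $C$ is large. It is therefore induced in a doubly saturated $R(s,s)$-good coloring on $n$ vertices.

The number of pairs colored arbitrarily is $\binom Q2u^2=(1-1/Q)(Qu)^2/2$. As $T\le C_0n/C$, this is at least $(1-\varepsilon/2)\binom n2$ when $Q$ and $a$, and then $C$, are large enough. Dividing the number of labeled graphs by $n!$ completes the proof. \qed
\end{proof}

\section{Conclusion}

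We have shown that, for large $s$, double saturation is compatible with every order from linear in $s$ up to a constant multiple of Erd\H{o}s's bound. Several questions remain.
\begin{itemize}
\item Does $\DS(s,s)/s$ converge, and if so, to what? The lower bound \eqref{eq:lower} gives $4-o(1)$, whereas our upper bound is a very large constant. For the same reason, our argument does not reach the values of $s$ just beyond the Paley computations of~\cite{pmhs}.
\item Is there a doubly saturated $R(s,s)$-good graph on $R(s,s)^{1-o(1)}$ vertices? Theorem~\ref{thm:main} gives one if Erd\H{o}s's exponent is correct. An unconditional answer would follow from Theorem~\ref{thm:completion} if some certified colorings were as good at avoiding cliques as the best Ramsey colorings, in a suitably strong sense. Lemma~\ref{lem:four} loses a factor of $2$ in the clique size.
\item How large can doubly saturated graphs be when $s$ is fixed? Our checkers need cliques of unbounded size in both colors, so they do not apply. In particular, are there doubly saturated $R(3,t)$-good graphs on $\Omega(t^2/\log t)$ vertices, matching Kim's lower bound on $R(3,t)$~\cite{kim}?
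\end{itemize}

\end{document}
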